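# How Many Face Constraints Does the Minimum Convex Partition Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to ensure that a family of polygons partitions a region is to require that certain test locations be covered exactly once. For the Minimum Convex Partition Problem (MCPP) on $n$ points, Sapucaia, de Rezende and de Souza proved that $\Theta(n^2)$ such face constraints suffice. Linear algebra cannot lower this order, since the constraint matrix has rank $\binom{n-1}{2}$.

We show that integrality can. For uniformly random points in a square, the least number of face constraints that preserves the set of binary solutions is, with high probability, $n^{7/5}$ up to polylogarithmic factors. The upper bound holds for all independent points with bounded densities. For arbitrary point sets, we prove that $\Omega(n^2)$ individual constraints may be necessary, whereas $O(n)$ sums of them always suffice.

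## 1. Introduction

A convex partition of a planar point set $P$ divides its convex hull into empty convex polygons with vertices in $P$. The MCPP asks for one with as few polygons as possible. Sapucaia, de Rezende and de Souza [13] model it as a set partition problem, with one binary variable per polygon and one equation per face of the arrangement of all segments spanned by $P$. There may be $\Theta(n^4)$ faces. Their main theorem [13, Theorem 2.2] states that it is enough to keep the $\Theta(n^2)$ faces incident to points of $P$, called *wedges*.

This raises the question of how far the reduction can go. We write $\tau(P)$ for the least number of faces whose equations force every binary solution to be a convex partition.

### 1.1. Our Contribution

Our main contribution is to determine the exponent of $\tau(P)$ for uniformly random points in a square, the kind of instance used in the experiments of [13]. With probability tending to one,

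$$
\Omega\!\left(n^{7/5}/\log^2 n\right)\;\le\;\tau(P)\;\le\; n^{7/5}\log^3 n
$$

(Theorems 3.7 and 4.3). The upper bound only requires independent points with bounded densities, and the faces can be selected in randomized polynomial time.

We also treat arbitrary point sets. Some of them have $\tau(P)\ge(1/16-o(1))n^2$, so a hypothesis on $P$ is unavoidable (Theorem 5.1). However, if wedge equations may be added together, then $74n$ equations suffice for every point set in general position (Theorem 5.2).

These results concern the integer solutions. The smaller models may have weaker linear relaxations, and we make no claim about running times in practice.

### 1.2. Literature Review

Face equations for triangulations go back to Dantzig et al. [5]. De Loera et al. [6] studied equivalent equations that balance the two sides of each edge; see also Yousefi and Young [14]. Cambazard and Catusse [2] used edge equations of this kind in a model for the MCPP with $O(n^2)$ constraints.

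The best earlier bound on $\tau(P)$ that we know of follows from the work of Alekseyevskaya [1], who constructed a basis of faces for the incidence matrix of triangles and faces. For planar sets in general position, her basis consists of $\binom{n-1}{2}$ wedges. Since polygons can be cut into empty triangles, this number is also the rank of the model of [13], and $\tau(P)\le\binom{n-1}{2}$. We are not aware of a previous subquadratic bound.

Several known ideas enter our proofs. Piercing triangles just above and below the input points is due to Katchalski and Meir [12] and Czyzowicz et al. [4]. Har-Peled and Jones [10] showed that about $n^{2/3}$ lines are needed to separate $n$ random points. We follow their plan of treating near-coincidences individually and then deriving a lower bound from the same coincidences. Our summation of overlaps between thin strips is in the spirit of Córdoba [3]. We also use the disjointness argument of Erdős and Tetali [9] and the random weighings of Erdős and Rényi [8].

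### 1.3. Organization of the text

Section 2 presents the model and three basic lemmas. Sections 3 and 4 prove the upper and lower bounds for random instances. Arbitrary point sets are the subject of Section 5.

### 1.4. Basic Notation

Throughout, $P$ is a set of $n\ge3$ points in general position, that is, with no three collinear. After a rotation, no two of them share an abscissa or an ordinate. We write $CH(P)$ for its convex hull and $E(P)$ for the set of segments, or *edges*, joining two of its points. The length of an edge $e$ is $|e|$.

The set $\mathcal S(P)$ consists of the convex polygons with vertices in $P$ that are *empty*, meaning that no point of $P$ is interior to them. The set $\mathcal A(P)$ consists of the bounded faces of the arrangement of $E(P)$. A point is *generic* if it lies on no edge.

Logarithms are natural, and *w.h.p.* means with probability tending to one as $n\to\infty$.

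## 2. Sufficient Sets of Faces for the MCPP

In this section, we describe how a family of polygons can fail to be a partition. For $F\subseteq\mathcal A(P)$, let Model $M(F)$ be

$$
\begin{aligned}
\min\ & \sum_{p\in\mathcal S(P)}u_p\\
\text{s.t. } & \sum_{p\in\mathcal S(P):\,f\subseteq p}u_p=1 && \forall f\in F,\\
& u_p\in\{0,1\} && \forall p\in\mathcal S(P).
\end{aligned}
$$

We identify a feasible solution with the family $U=\{p:u_p=1\}$. We call $F$ *sufficient* if every feasible solution of $M(F)$ is a convex partition. Thus $\tau(P)$ is the least size of a sufficient set.

For any $U\subseteq\mathcal S(P)$, define on generic points the function

$$
g_U=\sum_{p\in U}\mathbf 1_p-\mathbf 1_{CH(P)}.
$$

Orient each edge arbitrarily. For a polygon $p$, let $\epsilon(p,e)$ be $1$ or $-1$ if $e$ is a side of $p$ and $p$ lies to its left or right, respectively, and $0$ otherwise. Put

$$
z_U(e)=\sum_{p\in U}\epsilon(p,e)-\epsilon(CH(P),e).
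$$

We call $e$ *faulty* if $z_U(e)\ne0$, that is, if the edge equation of [2, 6] fails at $e$.

**Lemma 2.1.** *The function $g_U$ extends to a locally constant function on the complement of the faulty edges, and it increases by $z_U(e)$ when $e$ is crossed from right to left. In particular, $z_U$ determines $g_U$, and $U$ is a convex partition if and only if no edge is faulty.*

*Proof.* By general position, two edges share at most one point. When a path crosses $e$ at a point on no other edge, only the indicators of polygons having $e$ as a side change, and their total contribution is $z_U(e)$. Paths can be perturbed to avoid the vertices of the arrangement, and $g_U=0$ outside $CH(P)$. All the claims follow. ∎

We say that $F$ *secures* an edge if it contains the one or two wedges adjacent to that edge at one of its endpoints. By Lemma 2.1, a secured edge is not faulty in any solution of $M(F)$.

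Let $F_0$ consist of the wedges immediately above, below, to the left and to the right of each point of $P$, whenever they exist. Then $|F_0|\le4n$. Given $U$, cut each of its polygons into triangles by diagonals, and let $\mathcal T_U$ be the resulting multiset. The *$x$-middle vertex* of a triangle is the one with the median abscissa, and the *$y$-middle vertex* is defined likewise.

**Lemma 2.2.** *If $U$ is a solution of $M(F_0)$, then each point is the $x$-middle vertex of at most two triangles of $\mathcal T_U$, and the $y$-middle vertex of at most two. At most $7n$ edges are faulty. Moreover, the solutions with exactly $k$ faulty edges give rise to at most $n^{4k}$ distinct functions $g_U$.*

*Proof.* A triangle covers the wedge immediately above or below its $x$-middle vertex, and each such wedge is covered once. The same argument applies to $y$. Hence $|\mathcal T_U|\le2n$.

A faulty edge is a hull edge or a side of one of these triangles, so there are at most $7n$ of them. Since $|z_U(e)|\le2n+1$, there are at most $\left(\binom n2(4n+2)\right)^k\le n^{4k}$ choices for $z_U$. ∎

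Both of our lower bounds rest on the following necessary condition.

**Lemma 2.3.** *If $F$ is sufficient and $T\neq T'$ are empty triangles, then some face of $F$ lies in exactly one of them.*

*Proof.* Suppose that $T$ and $T'$ contain the same faces of $F$, and extend $T$ to a triangulation $U$ of $P$. If $T'\notin U$, replace $T$ by $T'$. If $T'\in U$, the two triangles have disjoint interiors and so contain no face of $F$; in this case, delete $T$. Either way, we obtain a solution of $M(F)$ that is not a partition. ∎

## 3. A Subquadratic Model for Random Instances

In this section, the points of $P$ are independent, and each has a density on $[0,1]^2$ bounded by a fixed constant. We first secure a small set of exceptional edges. We then show that a solution with $k$ faulty edges covers incorrectly a region whose weight is at least proportional to $k$. By Lemma 2.2, a random sample of faces will therefore exclude all such solutions at once.

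We assume that $n$ is large and set

$$
w=n^{-7/5},\qquad \delta=n^{-2/5},\qquad \rho=n^{-21/20},\qquad \kappa=\tbinom{42}{2}.
$$

We also use an absolute constant $L\ge4$, chosen in Lemma 3.5, and put $\gamma=Ln^{-11/10}$. Notice that $\gamma=o(\rho)$.

### 3.1. Typical Point Sets

Almost surely, $P$ is in general position and its coordinates and edge lengths are distinct. We need three further properties.

**Lemma 3.1.** *The following hold w.h.p.*

- **(R1)** *At most $42$ points of $P$, and hence at most $\kappa$ whole edges, lie within distance $\rho$ of any line.*
- **(R2)** *Any two points are at distance at least $\rho$, and each point is at distance at least $n^{-4}$ from the line through any two others.*
- **(R3)** *Every rectangle of area $A$, in any orientation, contains $O(nA+\log n)$ points.*

*Proof.* Given $43$ points within $\rho$ of a line, take the two with extreme projections on it. The others lie within $2\rho$ of the segment joining these two. So (R1) fails with probability $O(n^2(n\rho)^{41})=o(1)$. Property (R2) fails with probability $O(n^2\rho^2+n^3n^{-4})=o(1)$.

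For (R3), it is enough to consider rectangles of diameter at most $2$ that meet the square. By rounding, each lies in one of a fixed family of $n^{O(1)}$ rectangles, with area larger by at most $1/n$. Chernoff's inequality and a union bound give the claim. ∎

From now on we assume (R1)–(R3). We also fix an auxiliary set $P'$ of $n$ generic points that satisfies (R3) and meets the interior of every triangle in the square of area at least $C_1\log n/n$. For a suitable constant $C_1$, a uniform sample has the latter property with probability at least $1/2$, by the $\varepsilon$-net theorem [11]. So $P'$ exists.

### 3.2. Exceptional Edges

An edge $e$ with $|e|\ge n^{-3/10}$ is *grazing* if some point of $P$ other than its endpoints lies within distance $Lw/|e|$ of it. In that case, we fix such a point $b=b(e)$. Let $o$ be the point of $e$ closest to $b$, let $r=|bo|$, and let $s$ be the distance from $o$ to the nearer endpoint of $e$. By (R2),

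$$
n^{-4}\le r\le\gamma\qquad\text{and}\qquad s\ge\rho/2 .
$$

The *window* $W_e$ is the subsegment of $e$ of length $2r$ centered at $o$.

An edge $e$ is *exceptional* in any of the following cases.

- **(E1)** It is a hull edge, or $|e|<n^{-3/10}$.
- **(E2)** It is grazing, and some point of $P$ other than $b$ and the endpoints of $e$ lies within $20r/s$ of the line of $e$.
- **(E3)** It is grazing, and the line through two points of $P$, both different from $b$ and from the endpoints of $e$, passes within $L\delta r\log n$ of both ends of $W_e$.

**Lemma 3.2.** *W.h.p., there are at most $n^{7/5}\log^{5/2}n$ exceptional edges.*

*Proof.* The expected number of edges of type (E1) is $O(n+n^2n^{-3/5})=O(n^{7/5})$.

For the other types, we count the tuples of points that witness them. Given $e$, the pair $(s,r)$ determines $b$ up to four choices and has bounded density. The expected number of witnesses of (E2) is therefore at most

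$$
O(n^4)\;\mathbb E\left[\mathbf 1_{|e|\ge n^{-3/10}}\int_{\rho/2}^{|e|}\!\int_0^{Lw/|e|}\frac rs\,dr\,ds\right]=O(n^4w^2\log^2n)=O(n^{6/5}\log^2 n).
$$

Here we used $\mathbb E[\mathbf 1_{|e|\ge n^{-3/10}}|e|^{-2}]=O(\log n)$.

The angle and offset of the line through two further points have bounded joint density. Suppose this line passes within $\eta\le r$ of both ends of $W_e$. Then its angle lies in an interval of length $O(\eta/r)$ and, given the angle, its offset lies in an interval of length $2\eta$. Taking $\eta=L\delta r\log n$ and using $\mathbb E[|e|^{-1}]=O(1)$, we bound the expected number of witnesses of (E3) by

$$
O(n^5)\;\mathbb E\left[|e|\int_0^{Lw/|e|}\delta^2r\log^2n\,dr\right]=O(n^5\delta^2w^2\log^2n)=O(n^{7/5}\log^2n).
$$

Markov's inequality completes the proof. ∎

For each $b\in P$ and each power of two $t\in[n^{-4}/2,1]$, choose $O(1)$ generic points so that every disk of radius $t$ centered within $6t$ of $b$ contains one of them. We call these $O(\log n)$ points the *guards* of $b$.

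Let $F_1$ consist of $F_0$, of wedges securing all exceptional edges, and of the faces that contain a guard or a point of $P'$. W.h.p., $|F_1|=O(n^{7/5}\log^{5/2}n)$.

### 3.3. The Faulty Edges

Fix a solution $U$ of $M(F_1)$ with $k$ faulty edges. None of them is exceptional. In particular, each faulty edge $e$ is a side of some triangle $T_e\in\mathcal T_U$. We first show that faulty edges cannot accumulate near a line or a point.

**Lemma 3.3.** *With implied constants independent of $L$:*

*(a) for $H\ge\rho$, at most $O(H\rho^{-1}\log^2n)$ faulty edges lie entirely within distance $H$ of any given line;*

*(b) each $b\in P$ equals $b(e)$ for $O(\log n)$ faulty grazing edges $e$.*

*Proof.* (a) By (R3), the number of points of $P\cup P'$ within $2H$ of the line is $O(nH+\log n)=O(H\rho^{-1}\log n)$. We charge each edge $e$ to one of these points, so that every point receives $O(\log n)$ charges.

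Let $\lambda=3C_1\log n/(nH)$. If $|e|<\lambda$, we charge $e$ to an endpoint. The edges so charged to one point lie in a $2\lambda\times2H$ rectangle, so there are $O(\log n)$ of them by (R3).

Now let $|e|\ge\lambda$. By symmetry, assume that the horizontal extent of $e$ is at least $|e|/\sqrt2$. Let $c$ be the $x$-middle vertex of $T_e$. The vertical line through $c$ meets $e$.

If $c$ is within vertical distance $H$ of $e$, we charge $e$ to $c$. By Lemma 2.2, each point receives $O(1)$ such charges.

Otherwise, $T_e$ contains a triangle with base $e$ and apex at vertical distance $H$ from $e$. Its area is at least $H\lambda/(2\sqrt2)\ge C_1\log n/n$, so it contains a point of $P'$, to which we charge $e$. That point lies in only one triangle of $\mathcal T_U$, and thus receives at most three charges.

(b) Let $c$ be the vertex of $T_e$ opposite to $e$. If $c=b$, the angle of $T_e$ at $b$ is obtuse, because $s>r$. Then $T_e$ covers one of the four wedges of $F_0$ at $b$. This accounts for at most four edges.

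Suppose $c\ne b$. Take orthonormal coordinates with origin $o$ in which $e$ is horizontal. As (E2) fails, $|c_y|>20r/s$. Also, $|c_x|\le\sqrt2$ and $s<1$.

The triangle $T_e$ contains the triangle with vertices $(\pm s,0)$ and $c$. The horizontal section of the latter at distance $\xi\le3r$ from $e$ has center $\theta c_x$ and half-length $(1-\theta)s$, where $\theta=\xi/|c_y|\le3s/20$. This section contains $[-s/2,s/2]$. Hence $T_e$ contains the rectangle with base $W_e$ and height $3r$ on the side of $c$.

Since $T_e$ is empty, $b$ lies on the other side of $e$. The rectangle then contains a disk of radius $r$ centered at distance $3r$ from $b$, and therefore a guard of $b$. Each guard lies in at most one triangle of $\mathcal T_U$, which proves (b). ∎

A short faulty edge may still run alongside a longer one. For faulty edges $e$ and $f$, we say that $f$ *hides* $e$ if $|f|>|e|$, the distance between the two edges is at most $\gamma$, and both endpoints of $e$ are within $\gamma$ of the line of $f$. A faulty edge hidden by no other is a *leader*.

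**Lemma 3.4.** *There are at least $k/\kappa$ leaders.*

*Proof.* Consider a chain $e_0,\dots,e_m$ in which each edge is hidden by the next. Let $\phi$ be the signed distance to the line of $e_m$, and let $D_i$ be the maximum of $|\phi|$ on $e_i$.

Each point of $e_i$ is within $\gamma$ of its projection on the line of $e_{i+1}$. That projection is within $|e_i|+\gamma\le2|e_{i+1}|$ of the segment $e_{i+1}$. As $\phi$ is affine, $D_i\le5D_{i+1}+\gamma$. Since $D_m=0$, the whole chain lies within $5^m\gamma$ of the line of $e_m$.

For large $n$ we have $5^\kappa\gamma\le\rho$, so (R1) rules out a chain with $m=\kappa$. Thus every faulty edge reaches a leader in fewer than $\kappa$ steps, and lies within $\rho$ of that leader's line. By (R1), each leader is reached from at most $\kappa$ edges, itself included. ∎

We now give each faulty edge a thickness $d_e$. If $e$ is grazing, let $d_e=\delta r$. Otherwise, let $d_e=w/|e|\le n^{-11/10}$, and let its window be $W_e=e$.

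For distinct faulty edges $e$ and $f$, let $I(e,f)$ be the fraction of the length of $W_e$ that lies within distance $2d_e$ of $f$. Let $h(e,f)$ be the largest distance from a point of $W_e$ to the line of $f$. The signed distance to this line is affine along $W_e$, so

$$
I(e,f)\le 4d_e/h(e,f). \tag{1}
$$

**Lemma 3.5.** *If $L$ is a sufficiently large constant, then every faulty edge $f$ satisfies $\sum_e I(e,f)\le1/(2\kappa)$, where $e$ ranges over the leaders other than $f$.*

*Proof.* We need only consider leaders with $I(e,f)>0$.

*Case 1: $e$ is not grazing.* We claim that $I(e,f)\le8/L$.

The distance between $e$ and $f$ is at most $2d_e\le\gamma$. If $f$ is the longer edge, then $h(e,f)>\gamma\ge Ld_e$, because $f$ does not hide $e$. The claim then follows from (1).

If $f$ is the shorter edge, project it on the line of $e$. If the projection misses the relative interior of $e$, then $I(e,f)\le2d_e/|e|=o(1)$. Otherwise, some endpoint of $f$ projects into that relative interior. As $e$ is not grazing, this endpoint is farther than $Ld_e$ from the line of $e$, while another point of $f$ is within $2d_e$ of that line. The angle $\alpha$ between the two edges thus satisfies $\sin\alpha\ge(L-2)d_e/|e|$, and

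$$
I(e,f)\le\frac{4d_e}{|e|\sin\alpha}\le\frac4{L-2}\le\frac8L .
$$

This proves the claim.

By (R1), the edges with $h(e,f)\le\rho$ contribute at most $8\kappa/L$ to the sum. For $H=2\rho,4\rho,\dots$, Lemma 3.3(a) and (1) show that those with $H/2<h(e,f)\le H$ contribute

$$
O(H\rho^{-1}\log^2n)\cdot\frac{8n^{-11/10}}H=O(n^{-1/20}\log^2n).
$$

There are $O(\log n)$ values of $H$, so Case 1 contributes at most $8\kappa/L+o(1)$.

*Case 2: $e$ is grazing.* Then $b=b(e)$ is within $2r\le\rho$ of $f$. By (R1) and Lemma 3.3(b), there are $O(\log n)$ such edges $e$. We claim that $h(e,f)\ge L\delta r\log n$. Notice that this quantity is smaller than $r$. There are three possibilities.

- If $b$ is an endpoint of $f$, then $h(e,f)\ge r$, because the vectors from $b$ to the ends of $W_e$ are orthogonal and have length $\sqrt2\,r$.
- If $f$ avoids $b$ but shares an endpoint with $e$, then its other endpoint is farther than $20r/s$ from the line of $e$, as (E2) fails. The sine of the angle between the edges is then at least $20r/(s\sqrt2)$. So $o$ is at distance at least $r$ from the line of $f$.
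- Otherwise, the claim holds because (E3) fails.

By (1), $I(e,f)\le4/(L\log n)$, so Case 2 contributes $O(1/L)$.

The whole sum is $O(1/L)+o(1)$, with an absolute constant in the first term. The lemma follows. ∎

### 3.4. Sampling the Remaining Faces

Let $\mu$ be the measure on the unit square with density

$$
\psi(x)=\frac1w+\sum_{b\in P:\;n^{-5}\le|x-b|\le1}\frac1{\delta\,|x-b|^2}.
$$

Its total mass is $\|\mu\|=O(1/w+n\delta^{-1}\log n)=O(n^{7/5}\log n)$.

**Lemma 3.6.** *If a solution $U$ of $M(F_1)$ has $k$ faulty edges, then $\mu\{g_U\ne0\}\ge k/(4\kappa)$.*

*Proof.* Let $e$ be a leader. At all points of the square within $d_e$ of $W_e$, we have $\psi\ge1/(2d_e|W_e|)$. Indeed, if $e$ is not grazing, then $d_e|W_e|=w$. If it is grazing, then $d_e|W_e|=2\delta r^2$, and these points are at distance between $r/2$ and $2r$ from $b(e)$.

Let $W_e^*$ be the set of points in the relative interior of $W_e$ that are farther than $2d_e$ from every other faulty edge. From each such point, draw the two open segments of length $d_e$ normal to $e$. They meet no faulty edge. By Lemma 2.1, $g_U$ is constant on each of them, and the two values differ. So $g_U\neq0$ on at least one of the two segments, which then lies in the square.

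Every point of these segments has $e$ as its unique nearest faulty edge, so different leaders give disjoint regions. By Lemmas 3.4 and 3.5,

$$
\mu\{g_U\ne0\}\ge\sum_{e\text{ leader}}\frac{|W_e^*|}{2|W_e|}
\ge\frac12\sum_{e\text{ leader}}\Big(1-\sum_{f\ne e}I(e,f)\Big)
\ge\frac12\Big(\frac k\kappa-\frac k{2\kappa}\Big)=\frac{k}{4\kappa}. \qquad ∎
$$

We can now prove the upper bound.

**Theorem 3.7.** *Let $P$ consist of $n$ independent random points in the unit square, whose densities are bounded by a fixed constant. Then, w.h.p., $\tau(P)\le n^{7/5}\log^3n$.*

*Proof.* Draw $\lceil20\kappa\|\mu\|\log n\rceil=O(n^{7/5}\log^2n)$ independent points from $\mu/\|\mu\|$. Let $F$ consist of $F_1$ and the faces containing these points. By Lemma 3.2, $F$ has the required size w.h.p.

Let $U$ be a solution of $M(F_1)$ with $k\ge1$ faulty edges. By Lemma 3.6, $g_U$ vanishes on the whole sample with probability at most $n^{-5k}$. By Lemma 2.2, there are at most $n^{4k}$ such functions. Hence $F$ fails to be sufficient with probability at most $\sum_{k\ge1}n^{-k}=1/(n-1)$. ∎

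All the conditions defining exceptional edges involve at most five points, so this construction takes randomized polynomial time.

## 4. A Matching Lower Bound

In this section, the points are uniform in the unit square, and $w$ and $\delta$ keep their values. We exhibit $\Omega(n^{7/5})$ pairs of almost identical empty triangles, and show that each face distinguishes only a few of these pairs.

### 4.1. Twin Triangles

Consider points

$$
a\in[0,\tfrac15]\times[0,1],\qquad b\in[\tfrac25,\tfrac35]^2,\qquad c\in[\tfrac45,1]\times[0,1].
$$

Let $\sigma$ be the slope of $ac$, so that $|\sigma|<2$, and let $t$ be the vertical height of the line $ac$ above $b$. The triangle $abc$ is *flat* if its vertices lie in these boxes and $0<t\le w$. The slopes of $ab$ and $bc$ are then within $5w$ of $\sigma$.

Before drawing the points, fix five disjoint groups of $\lfloor n/5\rfloor$ indices. A *twin* is a tuple $(a,b,c,a',c')$, with one point from each group in this order, such that $abc$ and $a'bc'$ are flat and their parameters satisfy

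$$
|\sigma-\sigma'|\le\delta\qquad\text{and}\qquad|t-t'|\le\delta w.
$$

Given $b$ and the abscissae of $a$ and $c$, the map $(\sigma,t)\mapsto(a_y,c_y)$ is affine, with Jacobian between $3/5$ and $1$ in absolute value. So the density of $(\sigma,t)$ is bounded above, and it is bounded below on $[-1/2,1/2]\times[0,1/20]$. Moreover, $t$ is affine in each of the three ordinates, with coefficients of absolute value at least $1/5$. We obtain the following estimates.

- **(P1)** Given any two vertices, a triangle is flat with probability $O(w)$.
- **(P2)** Given $a,b,c$, a tuple is a twin with probability $O(\delta^2w)$. If one of $a',c'$ is also given, this probability is $O(\delta w)$.
- **(P3)** A tuple is a twin with probability $\Theta(\delta^2w^2)$.

**Lemma 4.1.** *W.h.p., there are $\Omega(n^{7/5})$ twins in which both triangles are empty.*

*Proof.* By (P3), the number $N$ of twins has mean $\Theta(n^5\delta^2w^2)=\Theta(n^{7/5})$.

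Fix a nonempty subset of the entries of a tuple, together with their positions. By symmetry, assume that it includes one of $a,b,c$. By (P1), the expected number of ways to complete a flat triangle $abc$ is $O(n^2w+nw+1)=O(n^{3/5})$. By (P2), each of them has $O(n^2\delta^2w+n\delta w+1)=O(1)$ expected completions to a twin. Disjoint tuples are independent, so $\operatorname{Var}N=O(n^{3/5})\,\mathbb EN$. By Chebyshev's inequality, $N\ge\mathbb EN/2$ w.h.p.

A flat triangle has area at most $w$. The expected number of twins with a sixth point inside one of their triangles is thus $O(n^{7/5}\cdot nw)=O(n)$. The expected number in which a vertex of one triangle is interior to the other is $O(n^5\cdot w\cdot w\cdot\delta w)=O(n^{2/5})$. By Markov's inequality, both numbers are $o(n^{7/5})$ w.h.p. ∎

### 4.2. Twins Distinguished by One Face

**Lemma 4.2.** *W.h.p., for every generic point $x$, only $O(\log^2n)$ twins have $x$ in exactly one of their two triangles.*

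*Proof.* Assume (R1) and (R2). By symmetry, it suffices to bound the family $\mathcal F_x$ of twins with $x\in abc\setminus a'bc'$.

*Step 1: twins sharing points.* Each vertex of a flat triangle is within $5w$ of the line through the other two. By (R1), two vertices therefore leave $O(1)$ choices for the third.

By (P2), the probability that some triangle extends to twins by $20$ pairwise disjoint pairs of points is $O(n^3(n^2\delta^2w)^{20})=O(1/n)$. Together with the previous observation, this shows that w.h.p. every flat triangle belongs to $O(1)$ twins.

If $x\in abc$, then $b$ and $c$ are within $5w$ of the line $ax$. Hence a given point plays the role of $a$ in only $O(1)$ members of $\mathcal F_x$, and the same holds for $c$. Any two of $b,a',c'$ leave $O(1)$ choices for the triangle $a'bc'$. Consequently, *any two points belong to $O(1)$ common members of $\mathcal F_x$.*

*Step 2: discretization.* We may assume that $x$ is at distance at least $n^{-5}$ from $P$. Indeed, by (R2), moving $x$ radially away from a nearby point up to that distance does not change its face. Let $y$ be a point of the grid $n^{-10}\mathbb Z^2\cap[0,1]^2$ closest to $x$.

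For a twin, write $y-b=(X,Y)$ and $R=|y-b|$. We call the twin *$y$-critical* if

$$
|Y-\sigma X-t|\le2w \tag{2}
$$

and, in addition,

$$
|Y-\sigma X|\le3\delta R\qquad\text{or}\qquad|Y-\sigma X-t|\le3\delta(R+w). \tag{3}
$$

Every member of $\mathcal F_x$ is $y$-critical. Condition (2) holds because $x\in abc$. Since $x\notin a'bc'$, the point $x$ lies vertically between the lines $ab$ and $a'b$, between $bc$ and $bc'$, or between $ac$ and $a'c'$. The first four lines pass through $b$ with slopes within $2\delta$ of $\sigma$, which gives the first alternative of (3). The last pair gives the second. The rounding errors are $O(n^{-10})$, which is negligible against both $w$ and $\delta R$.

*Step 3: expected counts.* Fix $y$ and $b$. We claim that $abc$ is flat and satisfies (2) and (3) with probability

$$
O\big(w\min\{\delta,\,w/R\}\big). \tag{4}
$$

If $R\ge10w$, then (2) forces $|X|\ge R/5$. For each $t$, condition (2) then confines $\sigma$ to an interval of length $O(w/R)$, and (3) confines it to two intervals of length $O(\delta)$.

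If $R<10w$, we need only the bound $O(\delta w)$. The first alternative of (3) forces $|X|\ge R/4$ and confines $\sigma$ to an interval of length $O(\delta)$. The second confines $t$, for each $\sigma$, to an interval of length $O(\delta w)$. This proves (4).

Now combine (4) with (P2) and with $\mathbb E[1/R]=O(1)$. The expected number of $y$-critical twins is

- $O(n^5\cdot w^2\cdot\delta^2w)=O(1)$ in total;
- $O(n^4\cdot w\delta\cdot\delta^2w)=O(1)$ through a given $b$, whatever its position;
- $O(n^4\cdot w^2\cdot\delta w)=o(1)$ through a given $a'$ or $c'$, whatever its position.

*Step 4: conclusion.* Let $m=\lceil\log n\rceil$. In each of these three situations, tuples that are disjoint, apart from the given point if there is one, are conditionally independent. So the probability of finding $m$ such tuples that are all $y$-critical twins is at most $O(1)^m/m!=n^{-\omega(1)}$. W.h.p., this happens for no grid point $y$ and no given point of $P$.

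Among the members of $\mathcal F_x$ through a given $b$, $a'$ or $c'$, take a maximal subfamily that is otherwise disjoint. It has fewer than $m$ members, and by Step 1 each shares a second point with $O(1)$ others. Thus every point of $P$ belongs to $O(\log n)$ members of $\mathcal F_x$.

Finally, a maximal disjoint subfamily of $\mathcal F_x$ has fewer than $m$ members, and each meets $O(\log n)$ others. Hence $|\mathcal F_x|=O(\log^2n)$. ∎

**Theorem 4.3.** *If $P$ consists of $n$ independent uniform points in the unit square, then, w.h.p., $\tau(P)=\Omega(n^{7/5}/\log^2n)$.*

*Proof.* By Lemma 2.3, a sufficient set distinguishes the two triangles of each twin counted in Lemma 4.1. By Lemma 4.2, one face does so for only $O(\log^2n)$ twins. ∎

## 5. Arbitrary Point Sets

In this section, we drop the probabilistic assumption on $P$.

### 5.1. Individual Constraints

We first show that some instances admit no subquadratic selection of faces.

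**Theorem 5.1.** *For every $n\ge4$, some set $P$ of $n$ points in general position has $\tau(P)\ge\frac12\binom{\lfloor n/2\rfloor}2$.*

*Proof.* Let $m=\lfloor n/2\rfloor$. Take points $p_1,\dots,p_m$ in general position, with distinct abscissae, such that no three of their segments cross at one point. Add the points $q_i=p_i+(0,\varepsilon)$ for a small $\varepsilon>0$. If $n$ is odd, add one more point outside the convex hull, keeping general position.

For $i<j$, the triangles $p_iq_ip_j$ and $p_iq_iq_j$ are empty. The diagonals of the parallelogram $p_iq_iq_jp_j$ cut it into four parts. The symmetric difference $D_{ij}=D_{ji}$ of the two triangles consists of the parts adjacent to $p_ip_j$ and to $q_iq_j$. By Lemma 2.3, it suffices to show that no face lies in three of these regions.

The region $D_{ij}$ is contained in the union of the angle $p_jp_iq_j$, with apex $p_i$, and the angle $p_jq_iq_j$, with apex $q_i$. For fixed $i$ and small $\varepsilon$, the angles with apex $p_i$ have disjoint interiors, and so do those with apex $q_i$. Hence no face lies in three regions with a common index.

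If three pairs have no common index, their segments have no common point. For small $\varepsilon$, neither do their parallelograms. ∎

### 5.2. Aggregated Constraints

The quadratic barrier disappears when equations may be added together. For a set $B$ of wedges, the sum of their equations is

$$
\sum_{f\in B}\ \sum_{p\in\mathcal S(P):\,f\subseteq p}u_p=|B|. \tag{5}
$$

We use the following form of Erdős's Littlewood–Offord inequality [7]. Given a list of reals of which $q$ are nonzero, a uniformly random sublist sums to zero with probability at most $\binom q{\lfloor q/2\rfloor}2^{-q}\le(q+1)^{-1/2}$.

**Theorem 5.2.** *Let $P$ be any set of $n$ points in general position. Add to $M(F_0)$ the equations (5) for $70n$ independent, uniformly random sets of wedges. With probability at least $1-1/(n-1)$, the binary solutions of the resulting model, which has at most $74n$ equations, are exactly the convex partitions of $P$.*

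*Proof.* Convex partitions satisfy all the equations. Let $U$ be a solution of $M(F_0)$ with $k\ge1$ faulty edges, so that $k\le7n$.

By Lemma 2.1, each faulty edge is adjacent, at each endpoint, to a wedge on which $g_U\ne0$. A face has at most three vertices in $P$, since otherwise an edge would cut it. So each wedge arises at most six times in this way, and $g_U$ is nonzero on at least $k/3$ wedges.

Equation (5) says that the values of $g_U$ on $B$ sum to zero. By concavity, $\log(1+k/3)\ge\frac k{7n}\log n$. Therefore, $g_U$ satisfies all the added equations with probability at most

$$
(1+k/3)^{-35n}\le n^{-5k}.
$$

By Lemma 2.2, the total probability of failure is at most $\sum_{k\ge1}n^{4k}n^{-5k}=1/(n-1)$. ∎

The $O(n^3)$ pricing algorithm of [13] applies to this model. One simply assigns to each wedge the sum of the dual variables of the equations in which it appears.

## 6. Conclusions

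We studied how many constraints the set partition model of the MCPP needs in order to keep its integer solutions. For uniformly random instances, the answer is $n^{7/5}$ up to polylogarithmic factors, which is polynomially below the rank of the model. In the worst case, $\Theta(n^2)$ individual faces are needed, while a linear number of aggregated constraints always suffices.

Open questions include the exact logarithmic factor for random points and the worst-case coefficient of $n^2$, which lies between $1/16$ and $1/2$. The constants in our proofs are large, so experiments would be needed to tell whether the smaller models make up for their possibly weaker relaxations.
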